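# A short proof of asymptotic equivalence for independent non identically distributed observations

Claude

*Autonomous unpublished manuscript*

**Summary:** Jähnisch and Nussbaum proved that $n$ independent observations with densities $h(i/n,\cdot)$ on the unit interval are asymptotically equivalent to Gaussian white noise with drift $h^{1/2}$ on the unit square. They assumed that $h$ is uniformly bounded away from zero and lies in a Hölder ball of smoothness $\alpha>3$. We give an elementary, self-contained proof, which needs only $\alpha>1$ under otherwise the same assumptions. Strong approximation of the sequential empirical process is replaced by a one-sided bound for the mean of a quantile transformed binomial variable.

*AMS subject classifications:* Primary 62B15; Secondary 62G07, 62G20

*Key words and phrases:* Le Cam distance, conditional density, white noise, quantile transform, relative entropy

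## 1 Introduction and main result

Global Gaussian approximations in Le Cam's $\Delta$-distance were obtained by Brown and Low [2] for nonparametric Gaussian regression and by Nussbaum [9] for i. i. d. observations. Jähnisch and Nussbaum [6] then treated independent observations whose density changes smoothly with the index. Their proof rests on a coupling of the sequential empirical process with the Kiefer–Müller process, whose long proof is left to the thesis [5]. We know of no other proof of their theorem. The aim of this paper is to derive it from textbook facts: sufficiency, basic properties of relative entropy, and Bernstein's inequality.

For i. i. d. data on the interval, Carter [3] and Brown, Carter, Low and Zhang [1] replaced the coupling of likelihood processes by explicit transformations of cell counts. Ray and Schmidt-Hieber [10] combined such transformations with localization. The method of [1] is the closest to ours. It uses Poissonization, a local limit theorem for Poisson variables, and the refinement of Tusnády's inequality by Carter and Pollard [4]. None of these is needed here.

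We take the setting of [6]. The Hölder norm of order $\alpha$ of a function on $[0,1]^2$ is the sum of the supremum norms of its partial derivatives of orders $0,\dots,[\alpha]$, plus, for noninteger $\alpha$, the $(\alpha-[\alpha])$-Hölder seminorms of those of order $[\alpha]$. Let $\mathcal C^\alpha(M)$ be the ball of radius $M$ in this norm. Let $\mathcal F_{\ge\epsilon}$ consist of the continuous functions $h\ge\epsilon$ on $[0,1]^2$ with $\int_0^1h(s,t)\,dt=1$ for every $s$. With $W$ a Brownian sheet, the experiments to be compared are

$$
\begin{aligned}
E_n&:\quad X_1,\dots,X_n\ \text{independent},\quad X_i\sim h(i/n,\cdot),\\
F_n&:\quad dy(s,t)=h^{1/2}(s,t)\,ds\,dt+\tfrac12n^{-1/2}\,dW(s,t),\quad (s,t)\in[0,1]^2,
\end{aligned}
$$

both indexed by $h\in\Sigma$.

**Theorem 1.1** *Suppose that $\Sigma\subset\mathcal C^\alpha(M)\cap\mathcal F_{\ge\epsilon}$, where $\alpha>1$, $M>0$ and $0<\epsilon<1$. Then $\Delta(E_n,F_n)\to0$. If $1<\alpha<2$, there is a constant $C=C(\alpha,M,\epsilon)$ such that*

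$$
\Delta(E_n,F_n)\le C\,n^{-(\alpha-1)/(2\alpha+2)}(\log n)^{3/2},\qquad n\ge2. \tag{1.1}
$$

**Remark 1.2** The case $\alpha>3$ is Theorem 1.1 of [6]. The range $\alpha>1$ is conjectured in Remark 1.3 of that paper, which refers to [5] for its necessity. We prove only sufficiency.

**Remark 1.3** Several ideas are borrowed. Localization, the probability integral transform and globalization by sample splitting follow [9] and [6]. The neighborhoods controlling first derivatives are those of [6], with other radii. Matching quantile transformed dyadic counts with Haar coefficients is the construction of [1], and has its origin in Komlós, Major and Tusnády [7]. Comparing an ordered random design with an equidistant one is familiar from regression; see Reiß [11].

**Remark 1.4** Two observations shorten the proof. First, after localization the fixed design can be exchanged for a random one at negligible cost, so no sequential process appears. Second, the relative entropy of a quantile transformed binomial variable with respect to a normal law is explicit except for one term, the mean of that variable. Only a lower bound for this mean is required, and it follows from a monotone likelihood ratio.

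## 2 The local approximation

For $\alpha\ge2$ the class $\mathcal C^\alpha(M)$ is contained in some $\mathcal C^{3/2}(M')$. We therefore assume $1<\alpha<2$ from now on. The letter $C$ denotes constants that depend only on $\alpha,M,\epsilon$ and may change from line to line.

Since the sample will be split, we allow slightly more general designs. Call $s_1,\dots,s_n\in[0,1]$ *regular* if $|s_i-i/n|\le1/n$ for all $i$. Let $E_n^s$ be the experiment with independent observations $X_i\sim h(s_i,\cdot)$. For $h_0\in\Sigma$ put

$$
\Sigma(h_0,\gamma,\eta):=\{h\in\Sigma:\ \|h-h_0\|_\infty\le\gamma,\ \|\nabla(h-h_0)\|_\infty\le\eta\}.
$$

**Theorem 2.1** *Let $n\ge2$, let the design be regular, and let $h_0\in\Sigma$ and $0<\gamma\le\eta$. With the parameter restricted to $\Sigma(h_0,\gamma,\eta)$,*

$$
\Delta^2(E_n^s,F_n)\le C(\eta^2+n\gamma^4)\log n .
$$

Recall that the deficiency of $(P_h)$ relative to $(P_h')$ is $\inf_R\sup_h\|RP_h-P'_h\|$. Here $R$ runs through the Markov kernels and $\|\cdot\|$ is the total variation distance, normalized to be at most one. The $\Delta$-distance is the larger of the two deficiencies. All our sample spaces are Polish. We write $K(P,P')=\int\log(dP/dP')\,dP$ for relative entropy and use the following standard facts.

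**Fact 2.2** *Passing to a sufficient statistic gives an equivalent experiment, that is, one at $\Delta$-distance zero. So does a parameter-free randomization from which the data can be recovered.*

**Fact 2.3** *Experiments $(P_h)$ and $(P'_h)$ on the same sample space satisfy $\Delta^2\le\sup_hK(P_h,P'_h)$, by Pinsker's inequality. The relative entropy of two joint laws is the sum of the expected relative entropies of the successive conditional laws (chain rule). For densities, $K(p,q)\le\int(p-q)^2/q$. For white noise models with unit noise level and drifts $g_1,g_2$, one has $K=\frac12\|g_1-g_2\|_2^2$.*

Only one normal approximation is needed. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For an integer $m\ge0$ define cutpoints $-\infty=c_0<c_1<\dots<c_{m+1}=\infty$ by

$$
\Phi(c_{j+1})-\Phi(c_j)=b_j:=\binom mj2^{-m}.
$$

Let $X$ take values in $\{0,\dots,m\}$. Its *quantile transform of order $m$* is the variable $Y$ which, given $X=j$, is drawn from $\mathcal N(0,1)$ conditioned on $(c_j,c_{j+1})$. Note that $m$ and $Y$ determine $X$.

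**Lemma 2.4** *Let $X\sim\mathrm{Bin}(m,(1+\delta)/2)$ with $m\ge0$ and $|\delta|<1$, and let $Y$ be its quantile transform of order $m$. Then for every $\lambda\ge0$,*

$$
K\big(\mathcal L(Y),\mathcal N(\lambda\delta,1)\big)\le3\delta^2\big(1+(\lambda-\sqrt m)^2+m\delta^2\big).
$$

**Remark 2.5** A Hellinger bound of this form is Theorem 5 of [1], where it is derived with the help of [4]. We need only inequality (4.3) below, a variant of one half of Tusnády's inequality. For another elementary approach to inequalities of that type, through a comparison of two binomial laws, see Krishnapur [8].

Lemma 2.4 and Theorem 2.1 are proved in Section 4.

## 3 Globalization

The center $h_0$ will be estimated from one half of the data and used to transform the other half. Put

$$
\gamma_n:=n^{-\alpha/(2\alpha+2)}(\log n)^{1/2},\qquad \eta_n:=n^{-(\alpha-1)/(2\alpha+2)}(\log n)^{1/2}.
$$

**Lemma 3.1** *Let $n\ge2$. In $E_n^s$ with a regular design, and also in $F_n$, there is an estimator $\hat h$ with values in a finite subset of $\Sigma$ such that*

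$$
P_h\big(h\in\Sigma(\hat h,C\gamma_n,C\eta_n)\big)\ge1-C/n\qquad\text{for all }h\in\Sigma .
$$

**Proof:** Put $u=h$ in $E_n^s$ and $u=h^{1/2}$ in $F_n$. Since $h\ge\epsilon$, in both cases $\nabla u$ is bounded and $(\alpha-1)$-Hölder, uniformly over $\Sigma$. Divide $[0,1]^2$ into $\ell^2$ equal squares $Q$, where $\ell=\lceil n^{1/(2\alpha+2)}\rceil\ge2$. Write $u_Q$ for the mean of $u$ on $Q$, and estimate it by

$$
A_Q=\frac{\ell^2}{n}\#\{i:(s_i,X_i)\in Q\}\quad\text{in }E^s_n,\qquad A_Q=\ell^2\int_Qdy\quad\text{in }F_n .
$$

In $F_n$ we have $A_Q\sim\mathcal N(u_Q,\ell^2/(4n))$. In $E_n^s$, the expectation of $A_Q$ is the average over the design points of $s\mapsto\ell^2\int1_Q(s,t)h(s,t)\,dt$. This function has integral $u_Q$ and total variation at most $C\ell$, so the bias is at most $C\ell/n$. Moreover, $A_Q$ is a sum of independent terms bounded by $\ell^2/n$, with total variance at most $C\ell^2/n$. Bernstein's inequality (or the normal tail bound) and a union bound show that, with probability at least $1-C/n$,

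$$
\max_Q|A_Q-u_Q|\le C\ell\,(n^{-1}\log n)^{1/2}\le C\gamma_n. \tag{3.1}
$$

The vectors $(u_Q)_Q$, $h\in\Sigma$, form a bounded subset of $\mathbb R^{\ell^2}$. Fix a finite subset of $\Sigma$ whose vectors are a $\gamma_n$-net of this set in the maximum norm. Let $\hat h$ minimize $\max_Q|A_Q-\hat u_Q|$ over the finite subset, where $\hat u$ corresponds to $\hat h$. On the event (3.1), the function $g=u-\hat u$ satisfies $\max_Q|g_Q|\le C\gamma_n$.

Each $Q$ has a neighbor $Q'=Q+e/\ell$ along either axis, where $e$ is a coordinate vector or its negative. The number $\ell(g_{Q'}-g_Q)$ is a weighted average of $\partial_eg$ over $Q\cup Q'$, and $\partial_eg$ oscillates there by at most $C\ell^{1-\alpha}$. Hence

$$
\|\nabla g\|_\infty\le C(\ell\gamma_n+\ell^{1-\alpha})\le C\eta_n,\qquad
\|g\|_\infty\le\max_Q|g_Q|+C\eta_n/\ell\le C\gamma_n .
$$

In $F_n$ these bounds carry over to $h-\hat h=g\,(u+\hat u)$ by the product rule. □

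**Proof of Theorem 1.1:** It suffices to prove (1.1) for $n\ge4$. Write $E_n=E'\otimes E''$, where the factors contain the observations with odd and even index. Their sizes are $n'=\lceil n/2\rceil$ and $n''=\lfloor n/2\rfloor$, and their designs are regular for these sizes. Also, $F_n$ is equivalent to $F_{n'}\otimes F_{n''}$, because the weighted average $(n'y'+n''y'')/n$ of the two processes is sufficient. Put

$$
\tau_n^2:=(\eta_n^2+n\gamma_n^4)\log n\le Cn^{-(\alpha-1)/(\alpha+1)}(\log n)^3 .
$$

To pass from $E'\otimes E''$ to $E'\otimes F_{n''}$, or back, keep the first component and compute $\hat h$ from it. Apply to the second component a kernel provided by Theorem 2.1 for the center $h_0=\hat h$ and the radii of Lemma 3.1. This is measurable because $\hat h$ takes finitely many values.

The two components are independent. Conditionally on the first, the total variation error is therefore at most $C\tau_n$ on the event of Lemma 3.1, and at most one otherwise. Thus

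$$
\Delta(E'\otimes E'',\,E'\otimes F_{n''})\le C\tau_n+C/n .
$$

The same argument, with $\hat h$ computed from $F_{n''}$, gives

$$
\Delta(E'\otimes F_{n''},\,F_{n'}\otimes F_{n''})\le C\tau_n+C/n .
$$

The triangle inequality now yields (1.1). □

## 4 Proofs of Lemma 2.4 and Theorem 2.1

### 4.1 The quantile transform of a binomial variable

**Proof of Lemma 2.4:** By symmetry we may assume $\delta\ge0$. On $(c_j,c_{j+1})$ the density of $Y$ is $(1+\delta)^j(1-\delta)^{m-j}\varphi$. Therefore

$$
K:=K\big(\mathcal L(Y),\mathcal N(\lambda\delta,1)\big)=m\kappa(\delta)-\lambda\delta\,\mathbb EY+\tfrac12\lambda^2\delta^2, \tag{4.1}
$$

where

$$
\kappa(\delta)=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta)=\sum_{r\ge1}\frac{\delta^{2r}}{2r(2r-1)}\le\tfrac12\delta^2+\delta^4 .
$$

To bound $\mathbb EY$ from below, we compare the cutpoints with an equidistant grid. Put $a=(m+1)^{-1/2}$ and $x_j=a(2j-m)$ for $j\in\mathbb Z$. The intervals $(x_j-a,x_j+a]$ partition the line. The normal probability of $(x-a,x+a)$ is

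$$
q(x)=\varphi(x)L(x),\qquad L(x)=\int_{-a}^a\cosh(xv)\,e^{-v^2/2}\,dv .
$$

For $x\ge0$ we have $0\le v\sinh(xv)\le xv^2\cosh(xv)$, and so $0\le L'(x)\le a^2xL(x)$. Thus $L$ increases on $[0,\infty)$, and for $Z\sim\mathcal N(0,1)$,

$$
\mathbb E\big[Z\,\big|\,|Z-x|<a\big]=-\frac{q'(x)}{q(x)}=x-\frac{L'(x)}{L(x)}\ge(1-a^2)x,\qquad x\ge0. \tag{4.2}
$$

Write $q_j=q(x_j)$, and let $b_j=0$ outside $\{0,\dots,m\}$. For $m/2\le j<m$ and $w=(2j+1-m)/(m+1)\in(0,1)$,

$$
\frac{b_{j+1}}{b_j}=\frac{1-w}{1+w}\le e^{-2w}=\frac{\varphi(x_{j+1})}{\varphi(x_j)}\le\frac{q_{j+1}}{q_j}.
$$

So $(b_j)$ and $(q_j)$ are probability distributions on $\mathbb Z$, both symmetric about $m/2$, whose ratio $b_j/q_j$ is nonincreasing in $|j-m/2|$. For $j>m/2$ it follows that either $b_i\le q_i$ for all $i\ge j$, or $b_i\ge q_i$ for all $m-j<i<j$. In both cases $\sum_{i\ge j}b_i\le\sum_{i\ge j}q_i$. These sums equal $1-\Phi(c_j)$ and $1-\Phi(x_j-a)$, so

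$$
c_j\ge x_j-a,\qquad m/2<j\le m+1. \tag{4.3}
$$

The mean of $Z$ conditioned on an interval increases with either endpoint. Since $x_{j+1}-a=x_j+a$, inequalities (4.2) and (4.3) give

$$
r_j:=\mathbb E[Y\mid X=j]-(1-a^2)x_j\ge0,\qquad m/2<j\le m .
$$

By symmetry $r_{m-j}=-r_j$. Since $\delta\ge0$, we also have $P(X=j)\ge P(X=m-j)$ for $j>m/2$. Hence $\mathbb Er_X\ge0$, that is,

$$
\mathbb EY\ge(1-a^2)\,a\,m\delta=(1-a^2)^{3/2}\sqrt m\,\delta\ge(\sqrt m-2a)\,\delta .
$$

The last step uses $(1-a^2)^{3/2}\ge1-2a^2$ and $a\sqrt m\le1$. Substituting in (4.1), we get

$$
K\le\delta^2\big(\tfrac12(\lambda-\sqrt m)^2+m\delta^2+2a\lambda\big).
$$

The lemma follows because $2a\lambda\le2+2|\lambda-\sqrt m|\le3+(\lambda-\sqrt m)^2$. □

### 4.2 Comparison of the local experiments

**Proof of Theorem 2.1:** Throughout, $h\in\Sigma(h_0,\gamma,\eta)$. The transformations of the data may depend on $h_0$, but never on $h$.

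*Step 1: Reduction to a uniform center.* Let

$$
T(s,t)=\Big(s,\int_0^th_0(s,v)\,dv\Big),\qquad f=(h/h_0)\circ T^{-1}.
$$

The map $T$ is a $C^1$ bijection of the square with Jacobian determinant $h_0\ge\epsilon$ and bounded derivatives. Thus $T^{-1}$ is Lipschitz with constant $C$. Using $\gamma\le\eta$, we obtain

$$
\epsilon/M\le f\le M/\epsilon,\qquad\|f-1\|_\infty\le C\gamma,\qquad|f(x)-f(x')|\le C\eta|x-x'|. \tag{4.4}
$$

In $E_n^s$, the invertible transformation $(s_i,U_i)=T(s_i,X_i)$ gives independent variables $U_i\sim f(s_i,\cdot)$.

The experiment $F_n$ amounts to observing the coefficients of $dy$ in any orthonormal basis of $L^2([0,1]^2)$. The operator $\psi\mapsto h_0^{1/2}\cdot(\psi\circ T)$ is unitary and maps $f^{1/2}$ to $h^{1/2}$. A change of basis therefore replaces the drift $h^{1/2}$ by $f^{1/2}$. After rescaling and subtracting a known drift, $F_n$ is equivalent to

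$$
dy=\sqrt n\,(2f^{1/2}-1)\,ds\,dt+dW. \tag{4.5}
$$

*Step 2: Reduction to Haar coefficients and counts.* Bisect the square $J=\lceil\log_2n\rceil$ times, alternately in $s$ and in $t$. Generation $j$ is a grid of $2^j$ rectangles $I$ of area $|I|=2^{-j}$ and diameter at most $2|I|^{1/2}$. Let $\mathcal T$ be the set of rectangles of generations $0,\dots,J-1$. Denote by $I^+,I^-$ the halves of $I\in\mathcal T$, and by $f_I$ the mean of $f$ on $I$. Put

$$
\delta_I=\frac{f_{I^+}-f_{I^-}}{2f_I},\qquad\lambda_I=(n|I|)^{1/2}f_I .
$$

Let $\bar f$ equal $f_I$ on each rectangle $I$ of generation $J$. Since these rectangles form a product grid, every $\bar f(s,\cdot)$ is a probability density. By (4.4) we have $|\delta_I|<1$ and

$$
\|f-\bar f\|_\infty\le C\eta n^{-1/2},\qquad\delta_I^2\le C\min(\gamma^2,\eta^2|I|). \tag{4.6}
$$

In (4.5), replace $2f^{1/2}-1=f-(f^{1/2}-1)^2$ by $\bar f$. The relative entropy between the two models is at most $C(\eta^2+n\gamma^4)$. The function $\bar f-1$ lies in the span of the orthonormal Haar functions $\chi_I=|I|^{-1/2}(1_{I^+}-1_{I^-})$, $I\in\mathcal T$. In the new model, the independent variables

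$$
Z_I=\int\chi_I\,dy\sim\mathcal N(\lambda_I\delta_I,1),\qquad I\in\mathcal T, \tag{4.7}
$$

are therefore sufficient.

To the sample $(U_i)$, adjoin the order statistics $S_1<\dots<S_n$ of an independent uniform sample on $[0,1]$. Since $S_i$ has mean $i/(n+1)$ and variance at most $1/n$, we have $\mathbb E(S_i-s_i)^2\le C/n$. Now replace the conditional density $f(s_i,\cdot)$ of each $U_i$ given $(S_1,\dots,S_n)$ by $\bar f(S_i,\cdot)$. By Fact 2.3, (4.4) and (4.6), the relative entropy between the two models is at most

$$
C\sum_{i=1}^n\mathbb E\,\|f(s_i,\cdot)-\bar f(S_i,\cdot)\|_\infty^2\le C\eta^2\sum_{i=1}^n\Big(\mathbb E(S_i-s_i)^2+\frac1n\Big)\le C\eta^2 .
$$

In the new model, the points $(S_i,U_i)$ are an i. i. d. sample from $\bar f$, sorted by first coordinate. Let $N_I$ be the number of these points in $I$. By the factorization criterion, the counts of generations $0,\dots,J$ are sufficient. It remains to compare them with (4.7).

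*Step 3: From counts to Haar coefficients.* For $I\in\mathcal T$ let $Y_I$ be the quantile transform of order $N_I$ of $N_{I^+}$, using independent randomizations. Starting from the total count $n$, all counts can be recovered from $(Y_I)$, one generation after another. So $(Y_I)$ is equivalent to the counts.

List $\mathcal T$ by generation. Given the variables preceding $Y_I$, the count $N_I$ is known and $N_{I^+}\sim\mathrm{Bin}(N_I,(1+\delta_I)/2)$. The chain rule and Lemma 2.4 give

$$
K\big(\mathcal L((Y_I)),\mathcal L((Z_I))\big)\le3\sum_{I\in\mathcal T}\delta_I^2\Big(1+\mathbb E\big(\lambda_I-\sqrt{N_I}\big)^2+\mu_I\delta_I^2\Big), \tag{4.8}
$$

where $\mu_I=\mathbb EN_I=n|I|f_I$. Since $N_I$ is binomial,

$$
\mathbb E\big(\sqrt{N_I}-\sqrt{\mu_I}\big)^2\le\mathrm{Var}(N_I)/\mu_I\le1 .
$$

By (4.4),

$$
(\lambda_I-\sqrt{\mu_I})^2=\mu_I\big(f_I^{1/2}-1\big)^2\le Cn|I|\gamma^2 .
$$

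Together with (4.6), this bounds the term of index $I$ in (4.8) by

$$
C\delta_I^2\,(1+n|I|\gamma^2)\le C|I|\,(\eta^2+n\gamma^4).
$$

The areas $|I|$ sum to one in each of the $J$ generations, so (4.8) is at most $CJ(\eta^2+n\gamma^4)$. Facts 2.2 and 2.3, the two bounds of Step 2 and the triangle inequality complete the proof. □
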